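\documentclass[aps,prb,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\e}{\epsilon}
\newcommand{\lb}{\bar\lambda}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{Level correlations of interacting electrons: Wigner--Dyson statistics survive a logarithmically weak Sachdev--Ye--Kitaev interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider spinless electrons on $N$ orbitals, with a gapless one-particle spectrum whose width is of order one. They are coupled by a Gaussian random two-body interaction with matrix elements of size $\lambda N^{-3/2}$. For $\lambda\le(\log N)^{-30}$, and under a counting condition on the levels, we prove that at temperatures of the order of the level spacing $\Delta$ the partition function is asymptotically that of free electrons, up to shifts of the total energy and the chemical potential. If the one-particle Hamiltonian is drawn from one of the three Gaussian ensembles, each low-lying many-body level is therefore within $o(\Delta)$ of its shifted free position. Moreover, the zero-temperature tunnelling density of states converges in law to the Wigner--Dyson point process. The allowed interaction falls short of an extensive one only by a power of $\log N$. The case of fixed $\lambda$ is not covered.
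\end{abstract}

\maketitle

\section{Introduction}

The levels of non-interacting electrons in a small disordered grain obey the statistics of random matrices~\cite{Mehta}. This was proposed by Gor'kov and Eliashberg~\cite{GE} and derived by Efetov~\cite{Efetov} from the supersymmetric $\sigma$ model. In the unitary class the two-level correlation function is
\begin{equation}\label{R2}
R_2(\omega)=-\frac{\sin^2\omega}{\omega^2},
\end{equation}
with $\omega$ measured in units of $\Delta/\pi$. Kamenev and M\'ezard~\cite{KM} and Yurkevich and Lerner~\cite{YL} recovered the oscillations in Eq.~(\ref{R2}) at large $\omega$ from fermionic replicas; see Ref.~\onlinecite{Zirn} for a critique. The motive stated in Ref.~\onlinecite{YL} was that replicas, unlike supersymmetry, accommodate interactions. The goal was a result of the same resolution for interacting electrons.

The expected answer has since become clear. Kurland, Aleiner and Altshuler~\cite{KAA} argued that at large conductance $g$ only a few collective terms of the interaction matter; see also the review~\cite{ABG}. All the remaining matrix elements, which are random and of size $\Delta/g$, should drop out near the Fermi energy. Murthy and Shankar~\cite{MS} supported this picture by a large-$g$ analysis, building on a renormalization group that eliminates exact one-particle eigenstates~\cite{MM}. These arguments are not rigorous.

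The standard model of the random matrix elements takes them to be independent Gaussian variables~\cite{AGKL,AJW}. With $N$ orbitals and $\Delta\sim1/N$ we write their size as $\lambda N^{-3/2}$, so that $\lambda\sim\sqrt N/g$. This is the complex Sachdev--Ye--Kitaev (SYK) model with a mass term. For its Majorana version, numerical work finds non-chaotic low-lying levels when the mass term is strong~\cite{GG}. For orientation, the interaction has norm of order $\lambda N$, which is $\lambda N^2$ level spacings, and second-order perturbation theory puts about $\lambda^2N$ electron--hole pairs into the ground state. Ordinary perturbation theory for eigenvalues is thus of no use unless $\lambda\ll N^{-2}$.

Rigorous results on the SYK free energy concern temperatures independent of $N$~\cite{Zlo,GPSZ,He}, and those on its ground state concern the leading order of the energy~\cite{HO,He,BKM}. For fermions with mean-field interactions, the correlation energy and the bosonic elementary excitations are known~\cite{BNPSS,CHN}, but not to the accuracy of one level spacing.

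Here we prove that the individual low-lying levels, and with them the Wigner--Dyson correlations, are stable for all $\lambda\le(\log N)^{-30}$. In terms of the conductance this allows $N$ up to $g^2$, apart from logarithms, whereas the Thouless window of a grain holds only about $g$ orbitals. At fixed $\lambda$ the statement is expected to change, because the random Hartree--Fock potential then moves each level by an amount of order $\lambda\Delta$.

We use a convergent fermionic renormalization group in place of replicas. Two new estimates are needed. First, the usual tree expansion~\cite{GKL,SW} bounds a vertex by the sum of the moduli of its entries, which here costs $N^{3/2}$ per vertex. We replace this by a norm that costs a power of $\log N$ and is valid to all orders for a single sample. Second, the self-energy is a random matrix, and its non-scalar part must be known to accuracy $1/N$ per entry. We obtain this from the independence of the couplings that touch the levels not yet eliminated.

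Section~\ref{sec:form} states the results. The norm is constructed in Section~\ref{sec:tree}, and the levels far from the Fermi energy are eliminated in Section~\ref{sec:flow}. In Section~\ref{sec:mu} we locate the chemical potential, and in Section~\ref{sec:win} we complete the proofs. Section~\ref{sec:con} discusses what remains open.

\section{Formulation of the problem}\label{sec:form}

On the Fock space of $N$ orbitals let $H=H_0+\lambda V$, where
\begin{equation}\label{H}
H_0=\sum_\alpha\e_\alpha c^\dagger_\alpha c_\alpha,\qquad
V=N^{-3/2}\sum_{\alpha_1,\dots,\alpha_4}J_{\alpha_1\alpha_2\alpha_3\alpha_4}\,
c^\dagger_{\alpha_1}c^\dagger_{\alpha_2}c_{\alpha_3}c_{\alpha_4}+\text{h.c.}
\end{equation}
The $N^4$ numbers $J$ are independent standard Gaussian variables, either all real or all complex. The levels $\e_\alpha$ are measured from the Fermi energy, and $\hat N$ is the particle number. We put
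\[
L=\log N,\qquad \lb=\max(\lambda,1/N),\qquad n(E)=\#\{\alpha:|\e_\alpha|\le E\}.
\]
Our only assumption on the levels is
\begin{equation}\label{count}
|\e_\alpha|\le4,\qquad n(L^4/N)\ge L^2,\qquad n(E)\le L^2NE\quad\text{for }E\ge L^4/N .
\end{equation}
Throughout, $N$ is larger than an absolute constant, and $C,c$ are positive absolute constants.

\begin{theorem}\label{T1}
Let the levels be fixed and satisfy (\ref{count}), and let $0\le\lambda\le L^{-30}$. With probability at least $1-e^{-cL^2}$ there are real numbers $\mu$ and $E_*$ such that $\cH=H-\mu\hat N-E_*$ has the following properties. For all $N/L\le\beta\le NL$ and $|\nu|\le L/N$,
\begin{equation}\label{Z}
\Big|\log\Tr e^{-\beta(\cH-\nu\hat N)}-\log\Tr e^{-\beta(H_0-\nu\hat N)}\Big|\le\lb L^{26}.
\end{equation}
For the same $\beta$, all $0\le\tau\le\beta$ and all $\alpha$ with $|\e_\alpha|\le L^4/N$,
\begin{equation}\label{G}
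\bigg|\frac{\Tr e^{-(\beta-\tau)\cH}c_\alpha e^{-\tau\cH}c^\dagger_\alpha}{\Tr e^{-\beta\cH}}
-\frac{e^{-\tau\e_\alpha}}{1+e^{-\beta\e_\alpha}}\bigg|\le\lb L^{26}.
\end{equation}
\end{theorem}

Now let $h$ be an $N\times N$ matrix from the Gaussian orthogonal, unitary or symplectic ensemble, independent of $J$, with limiting spectrum $[-2,2]$. Fix $E_F\in(-2,2)$, and let $\Delta$ be the mean spacing of distinct levels at $E_F$. Take the $\e_\alpha$ to be the eigenvalues of $h-E_F$. The law of complex $J$ is unitarily invariant, and that of real $J$ is orthogonally invariant. So for complex $J$, or for real $J$ and real $h$, it makes no difference whether $V$ is written in the eigenbasis of $h$ or in a fixed basis.

Let $n_0$ be the number of negative levels. Write $E_i(n)$ for the $i$-th lowest eigenvalue of $H$ with $n$ particles, and $E^0_i(n)$ for that of $H_0$. If $\cH$ has a unique ground state $\Psi$, its tunnelling density of states is the measure
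\begin{equation}\label{DOS}
\mathcal A=\sum_{\alpha,\Phi}\Big(|\langle\Phi,c_\alpha^\dagger\Psi\rangle|^2\,\delta_{y(\Phi)}
+|\langle\Phi,c_\alpha\Psi\rangle|^2\,\delta_{-y(\Phi)}\Big).
\end{equation}
Here $\Phi$ runs over an eigenbasis of $\cH$, and $y(\Phi)\Delta$ is the excitation energy of $\Phi$.

\begin{theorem}\label{T2}
In this setting let $0\le\lambda\le L^{-30}$ and $N\to\infty$.

(a) For each fixed $i\ge1$ and $k\in\mathbb Z$, in probability,
\[
\Delta^{-1}\big[E_i(n_0+k)-\mu(n_0+k)-E_*-E_i^0(n_0+k)\big]\to0 .
\]

(b) With probability tending to one, $\cH$ has a unique ground state, and it has $n_0$ particles. For every continuous $f$ of compact support, $\int f\,d\mathcal A-\sum_\alpha f(\e_\alpha/\Delta)\to0$ in probability.
\end{theorem}

Thus $\mathcal A$ converges in law to the Wigner--Dyson process of the class of $h$, with each point doubled in the symplectic case. In the unitary case the two-level function of the limit is Eq.~(\ref{R2}) for every $\omega$.

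We shall use a Grassmann integral with $M$ time slices. Here $M$ is an odd integer close to $N^B$, and $B$ is a large absolute constant. Put $\theta=\beta/M$ and $\partial\psi(\tau)=[\psi(\tau+\theta)-\psi(\tau)]/\theta$. Fields are antiperiodic. An integral over $\tau$ means $\theta$ times the sum over $\tau\in\theta\mathbb Z$ with $|\tau|<\beta/2$, and $\delta(\tau)=\theta^{-1}1_{\tau=0}$. The coherent-state formula reads
\begin{equation}\label{path}
\Tr\big({:}e^{-\theta(H-\mu\hat N)}{:}\big)^M=\int D\psi\,
\exp\Big[-\sum_\alpha\int\bar\psi_\alpha(\partial+\e_\alpha)\psi_\alpha-\cV_0\Big],\qquad
\cV_0=\int\big[\lambda V(\bar\psi,\psi)-\mu\bar\psi\psi\big].
\end{equation}

We work on the event $1\le\max|J|\le L^2$, with $|\mu|\le5$ and $N/L\le\beta\le NL$. The moduli of the coefficients of $H-\mu\hat N$ then sum to at most $N^3$. Hence the transfer matrix in Eq.~(\ref{path}) is $e^{-\theta H'}$, where $H'$ is Hermitian and within $C\theta N^6$ of $H-\mu\hat N$. A field polynomial $O$ inserted in one slice replaces that transfer matrix by ${:}Oe^{-\theta(H-\mu\hat N)}{:}$.

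Call a quantity \emph{negligible} if it is $O(N^{-D})$, where $D$ can be made as large as we wish by the choice of $B$. By Duhamel's formula and H\"older's inequality for traces, the discretization changes $\log\Tr e^{-\beta(H-\mu\hat N)}$ by a negligible amount. The same holds for correlations at distinct times of the polynomials of degree at most four used below.

\section{Trees of random vertices}\label{sec:tree}

A tensor is an array whose indices, or \emph{legs}, run over the orbitals. A \emph{link} is an $N\times N$ matrix with at most one non-zero entry in each row and column, each of modulus at most one.

Put $X=L^{-7}N^{-3/2}J$. A \emph{tree} with $k\ge1$ vertices is obtained by taking $k$ copies of $X$ or $\bar X$, applying a link to every leg, and contracting $k-1$ pairs of legs so as to connect all the copies. A tree with $k=0$ is a link. A tree has $2k+2$ free legs.

An \emph{atom} is obtained from a tree by contracting $2r$ of its legs, $r\ge0$, with
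\begin{equation}\label{det}
\det\big[\delta_{\alpha_i\alpha'_l}\langle u_i(\alpha_i),v_l(\alpha'_l)\rangle\big]_{i,l=1}^r,\qquad
\frac1N\sum_\alpha\|u_i(\alpha)\|^2\le1,\quad\frac1N\sum_\alpha\|v_l(\alpha)\|^2\le1 .
\end{equation}
The vectors lie in an arbitrary Hilbert space, and the remaining legs may be listed in any order. The links and vectors may depend on $J$.

For a tensor $T$, let $|T|_*$ be the infimum of $\sum|a_n|$ over all representations $T=\sum a_nT_n$ with atoms $T_n$. A product of links is a link. A product of determinants (\ref{det}) is again such a determinant, for the direct sum of the Hilbert spaces. The following rules are therefore immediate.

(i) Permuting legs, applying links, and contracting with (\ref{det}) do not increase $|T|_*$.

(ii) Contracting one leg of $T$ with one leg of $T'$ gives a tensor of norm at most $|T|_*|T'|_*$.

(iii) A diagonal matrix with entries bounded by $x$ has norm at most $x$. A matrix supported on an $n\times n$ block, with entries bounded by $x$, has norm at most $nx$, since it is a sum of $n$ cyclic diagonals.

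The substance lies in showing that this norm controls the entries.

\begin{lemma}\label{Ltree}
With probability at least $1-e^{-N}$, every entry of every atom has modulus at most $N$. On this event the entries of any tensor $T$ are bounded by $N|T|_*$, and any matrix satisfies $|T_{\alpha\alpha}|\le|T|_*$.
\end{lemma}

\begin{proof}
The last assertion follows from the preceding one. Indeed, if $P$ projects on the orbital $\alpha$, then $(PTP)^n$ gives $|T_{\alpha\alpha}|^n\le N|T|_*^n$ for all $n$. Atoms with $k=0$ are bounded by the Cauchy--Schwarz inequality, so let $k\ge1$.

\emph{Cutting the tree.} Following Osterwalder and Schrader~\cite{OS}, take two auxiliary families of fermions $a_\alpha,b_\alpha$ and set
\[
\phi_\alpha(u)=a_\alpha(u)+b_\alpha^\dagger(\bar u),\qquad
\bar\phi_\alpha(v)=a^\dagger_\alpha(v)-b_\alpha(\bar v).
\]
All these operators anticommute with one another. By Wick's theorem, (\ref{det}) is, up to a sign, the vacuum expectation of the product of the $\phi_{\alpha_i}(u_i(\alpha_i))$ and $\bar\phi_{\alpha'_l}(v_l(\alpha'_l))$. The factors may be put in any order, and the sign does not depend on the indices.

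Root the tree and repeatedly cut off a minimal branch with at least $L$ vertices. This makes at most $k/L$ cuts and leaves pieces with at most $4L+1$ vertices. Fix the indices on the cut edges and on the legs of the atom, and group the operators by pieces. Each piece becomes an operator
\begin{equation}\label{piece}
Y=\sum_{\alpha_1,\alpha_2,\dots}T_{\alpha_1\alpha_2\dots}\prod_\ell Y_\ell(\alpha_\ell),
\end{equation}
where $T$ is a tree and each $Y_\ell$ is either one of the fields above or a Kronecker delta. We shall prove that, simultaneously for all pieces with $k'\le4L+1$ vertices,
\begin{equation}\label{Ybound}
\|Y\|\le N(C/L)^{k'} .
\end{equation}
Each cut adds one piece and one sum over $N$ values. The entry of the atom is then at most $N\cdot N^{2k/L}(C/L)^k=N(Ce^2/L)^k\le N$.

\emph{Reduction to a finite family.} From now on $k$ is the size of a piece, and $d=2k+2$. For each $\alpha$, the vectors that occur in the piece span a space of dimension at most $d$. Expand them in an orthonormal basis of that space. Each $Y_\ell(\alpha)$ becomes a sum of at most $2d$ terms $f(\alpha)e_\alpha$. Here $\sum_\alpha|f(\alpha)|^2\le N$, and $e_\alpha$ is the identity or a standard creation or annihilation operator on a Fock space of dimension $2^{2dN}$.

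Each such $f$ lies in twice the convex hull of a fixed net of $5^{2N}$ points on the sphere of radius $\sqrt N$. Each link lies in twice the convex hull of the links with entries $0,\pm1,\pm i$. Since $Y$ is multilinear in these data, at the cost of a factor $(CL)^{4k}$ it suffices to bound a deterministic family of at most $e^{CNL^2}$ operators of the form (\ref{piece}).

\emph{Moments.} For a member of this family, expand $\mathbb E\Tr(YY^\dagger)^p$ with $p=\lceil NL^3\rceil$. There are $2p$ trees with $n=2pk$ vertices in all, and Wick's theorem for $J$ pairs the vertices. Bound the trace of the product of the $e_\alpha$ by $2^{2dN}$.

Form a graph whose nodes are the legs. Join two legs if they are contracted in a tree, or if they occupy the same position in two paired vertices. The components are cycles, and paths that end at two free legs. As in tensor models~\cite{Gurau}, we call them faces. One index determines all the others on a face, because links are supported on partial bijections. Hence each face contributes at most $N$; for a path this uses the Cauchy--Schwarz inequality for the two functions $f$ at its ends.

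To sum $N^{\#\text{faces}}$ over pairings, order the vertices so that parents precede children. There are at most $2^n$ ways to say which vertices open a pair and which close one. Now add the vertices in order. An opening vertex adds three components, or four if it is a root. A closing vertex has at most $n$ possible partners, and attaching its legs to those of its partner adds no component.

If the closing vertex is not a root, the edge to its parent then merges two components, unless it closes a cycle. In the latter case the partner owns an endpoint of the path through the parent's leg, which leaves at most two choices. So such a vertex contributes at most $2+n/N$. A closing root contributes at most $n\le N(2+n/N)$. Altogether,
\[
\sum_{\text{pairings}}N^{\#\text{faces}}\le2^nN^{2p}N^{3n/2}(2+n/N)^{n/2}.
\]
As $n/N\le CL^4$, this gives $(\mathbb E\|Y\|^{2p})^{1/2p}\le2N(CL^{-5})^k$. The probability of exceeding $e$ times this value is at most $e^{-2p}$. A union bound over the family proves (\ref{Ybound}).
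\end{proof}

We assume the event of Lemma~\ref{Ltree} from now on. Let $W$ be an even Grassmann polynomial that is invariant under time translations. Its antisymmetric kernel $W_m(\tau_1,\dots,\tau_m)$ of degree $m$ is a tensor, which also depends on the types ($\psi$ or $\bar\psi$) of the legs. Define
\begin{equation}\label{norm}
\|W_m\|_\kappa=\frac1\beta\sum_{\text{types}}\int|W_m(\tau_1,\dots,\tau_m)|_*\,e^{\kappa\max|\tau_i-\tau_l|},\qquad
\|W\|_{\kappa,b}=\sum_{m\ge2}b^m\|W_m\|_\kappa ,
\end{equation}
with distances taken on the circle. For a scalar or matrix kernel of one variable, the corresponding norm is $\|S\|_\kappa=\int|S(\tau)|_*e^{\kappa|\tau|}$. It is submultiplicative under convolution.

Let $g$ be a covariance that is diagonal in the orbitals. We say that it has \emph{Gram constant} $\gamma$ if $g_\alpha(\tau-\tau')=\gamma^2\langle u_\tau(\alpha),v_{\tau'}(\alpha)\rangle$, with $u_\tau$ and $v_{\tau'}$ normalized as in (\ref{det}). We write $\langle F\rangle_g(\psi)$ for the Gaussian average of $F(\psi+\psi')$ over $\psi'$.

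\begin{lemma}\label{Lstep}
Suppose that $g$ has Gram constant $\gamma$, that $\|g\|_\kappa\le a$, and that $a\gamma^{-2}\|W\|_{\kappa,b+2\gamma}\le c$. Then $\langle e^{-W}\rangle_g=Ie^{-W'}$, where $I\ne0$ is a number and $W'$ has no constant term. Moreover,
\begin{equation}\label{step}
\|\langle W\rangle_g\|_{\kappa,b}\le\|W\|_{\kappa,b+\gamma},\qquad
\|W'-\langle W\rangle_g\|_{\kappa,b}\le Ca\gamma^{-2}\|W\|^2_{\kappa,b+2\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
We repeat the standard argument~\cite{GKL,SW} with the new norm. The fermionic tree formula writes the $p$-th cumulant of $W$ as a sum over trees on $p$ labelled vertices. Each line of the tree is a contraction with $g$. The legs that remain are averaged with the covariance $s_{vw}\,g$ between vertices $v$ and $w$. Here $(s_{vw})$ is a positive semidefinite matrix with unit diagonal, and it is integrated against a probability measure.

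This average produces determinants of the form (\ref{det}), times $\gamma$ for each leg used. By rules (i) and (ii), each tree line costs at most $2a$. A vertex with $d$ tree lines costs at most
\[
\sum_m\|W_m\|_\kappa\frac{m!}{(m-d)!}(b+\gamma)^{m-d}\le d!\,\gamma^{-d}\|W\|_{\kappa,b+2\gamma}.
\]
The exponential weight distributes along the tree by the triangle inequality. Cayley's formula gives $\sum_{\text{trees}}\prod_vd_v!\le8^pp!$. So the term of order $p\ge2$ in $W'$ has norm at most $8^p(2a\gamma^{-2})^{p-1}\|W\|^p_{\kappa,b+2\gamma}$.

The constant terms obey the same bound times $N\beta$, by Lemma~\ref{Ltree}. The series for the logarithm therefore converges, and $I\neq0$. The term $p=1$ gives the first inequality in (\ref{step}).
\end{proof}

\section{Elimination of the outer levels}\label{sec:flow}

Let $E_j=4^{1-j}$, and let $j_*$ be the last index with $E_{j_*}\ge L^4/N$. Then $j_*\le L$. Put
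\[
\eta=E_{j_*},\qquad\Lambda_j=\{\alpha:|\e_\alpha|\le E_j\},\qquad
\kappa_j=E_j/8,\qquad\gamma_j^2=L^4E_j,\qquad b_j=20\gamma_j .
\]
We call $\Lambda_{j_*}$ the \emph{window}. It contains $K$ orbitals, where $L^2\le K\le4L^6$.

For $j\le j_*$, let $H^{(j)}$ be the sum of those terms of $H-\mu\hat N$ whose indices all lie outside $\Lambda_j$. It acts on the Fock space of those orbitals. We also use one auxiliary Hamiltonian, $H^{(j_*+1)}$. It is the whole of $H-\mu\hat N$ with every window level $\e_\alpha$ replaced by $\eta$. Correspondingly we set $\Lambda_{j_*+1}=\emptyset$.

Integrating Eq.~(\ref{path}) over the orbitals outside $\Lambda_j$ turns $e^{-\cV_0}$ into $Z_je^{-\cV_j}$. Here $Z_j>0$ is the discretized partition function of $H^{(j)}$, and $\cV_j$ is a polynomial in the fields of $\Lambda_j$ without constant term. Write its quadratic part as $\iint\bar\psi(\tau)\Sigma_j(\tau-\tau')\psi(\tau')$, and define
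\begin{equation}\label{sj}
s_j(\tau)=\frac1K\sum_{\alpha\in\Lambda_{j_*}}\Sigma_{j,\alpha\alpha}(\tau),\qquad
R_j=\Sigma_j-s_j\mathbf 1,\qquad m_j=\int s_j .
\end{equation}
Thus $\cV_j=\iint\bar\psi s_j\psi+W_j$. The polynomial $W_j$ consists of the quadratic term $R_j$, a quartic term $Q_j$, and a part $P_j$ of degree at least six. Initially $s_0=-\mu\delta$, $R_0=0$ and $P_0=0$.

In this section and the next we let the coupling vary over $[0,\lambda]$ and call it $\lambda'$. The number $\lb$ stays fixed.

The term $R_j$ is relevant in the sense of the renormalization group, so it cannot be controlled by iteration. We bound it directly.

\begin{lemma}\label{Lcav}
With probability at least $1-e^{-cL^2}$, the following holds for all $\lambda'\in[0,\lambda]$, $|\mu|\le5$, $\beta\in[N/L,NL]$, $j\le j_*$ and $\alpha,\alpha'\in\Lambda_j$:
\begin{equation}\label{cav}
\theta|R_{j,\alpha\alpha'}(0)|\le\frac{\lb L^2}N,\qquad
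|R_{j,\alpha\alpha'}(\tau)|\le\frac{C\lb L^2}{N}|s_j(\tau)|^{1/2}+N^{-20}\quad(\tau\ne0).
\end{equation}
\end{lemma}

\begin{proof}
The terms of $\lambda'V$ with exactly one index in $\Lambda_j$ have the form $\sum_\alpha c^\dagger_\alpha\xi_\alpha+\text{h.c.}$, where
\[
\xi_\alpha=\lambda'N^{-3/2}\sum_Ix_{\alpha I}O_I,\qquad
O_I=c^\dagger_{\alpha_1}c_{\alpha_2}c_{\alpha_3},\qquad I=(\alpha_1,\alpha_2,\alpha_3)\in(\Lambda_j^c)^3.
\]
The terms with one creator and one annihilator in $\Lambda_j$ have the form $\sum c^\dagger_\alpha c_{\alpha'}\zeta_{\alpha\alpha'}$, with $\zeta_{\alpha\alpha'}$ bilinear in the outer fermions. The $x_{\alpha I}$ are independent Gaussian variables of variance $4$. They, and the Gaussian coefficients of $\zeta$, are independent of $H^{(j)}$.

Condition on $H^{(j)}$, and let $\rho$ be its Gibbs state. Expand $e^{-\cV_j}$ to second order in the fields. Up to negligible errors, and for $0<\tau<\beta$,
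\begin{equation}\label{Sigma}
\theta\Sigma_{j,\alpha\alpha'}(0)=-\mu\delta_{\alpha\alpha'}+\Tr\rho\,\zeta_{\alpha\alpha'},\qquad
\Sigma_{j,\alpha\alpha'}(\tau)=-\Tr\rho^{1-\tau/\beta}\xi_\alpha\rho^{\tau/\beta}\xi^\dagger_{\alpha'} .
\end{equation}
The one-particle density matrix of $\rho$ has Hilbert--Schmidt norm at most $\sqrt N$. So $\Tr\rho\,\zeta_{\alpha\alpha'}$ is a centred Gaussian variable of variance at most $C\lb^2N^{-2}$. This gives the first bound.

The second expression in Eq.~(\ref{Sigma}) is $-\lambda'^2N^{-3}\sum x_{\alpha I}\,\mathsf C_{II'}\bar x_{\alpha'I'}$, where
\[
\mathsf C_{II'}=\Tr\rho^{1-\tau/\beta}O_I\rho^{\tau/\beta}O_{I'}^\dagger
\]
is positive semidefinite. By H\"older's inequality and the Appendix, $\|\mathsf C\|\le9N$. Hence $\|\mathsf C\|_{\rm HS}^2\le9N\Tr\mathsf C$.

Put $\bar s=4\lambda'^2N^{-3}\Tr\mathsf C$. By the Hanson--Wright inequality~\cite{RV}, with probability at least $1-Ce^{-cL^2}$ the expression differs from its mean $-\bar s\,\delta_{\alpha\alpha'}$ by at most
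\[
L^2\lambda'^2N^{-3}\|\mathsf C\|_{\rm HS}\le C\lb L^2N^{-1}\bar s^{1/2}.
\]
Next, up to a negligible error, $-s_j(\tau)$ is an average of $K\ge L^2$ independent non-negative variables. Each has mean $\bar s$ and second moment at most $3\bar s^2$. Such an average exceeds $\bar s/2$ with probability at least $1-e^{-K/24}$. This gives the second bound.

Finally, take a union bound over $j$, $\alpha$, $\alpha'$, the $M$ values of $\tau/\beta$, and a grid of spacing $1/M$ in $(\lambda',\mu,\beta)$. Between grid points the right-hand sides of Eq.~(\ref{Sigma}) change by negligible amounts.
\end{proof}

We assume this event too. Everything from here to the end of the proof of Theorem~\ref{T1} is deterministic. Put $\sigma=\lb L^{13}$, and let $c_0<1$ be a small absolute constant.

\begin{lemma}\label{Lflow}
Let $j\le j_*+1$, and suppose that $|m_i|\le c_0E_i$ for all $i<j$. Then
\begin{equation}\label{flow}
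\|W_j\|_{\kappa_j,b_j}\le\lb L^8b_j^4,\qquad
\|\Sigma_{i+1}-\Sigma_i\|_{\kappa_i}\le\sigma E_i\quad(i<j),
\end{equation}
where $\Sigma_i$ is restricted to $\Lambda_{i+1}$. For $i<\min(j,j_*)$ one also has $\|s_{i+1}-s_i\|_{\kappa_i}\le\sigma E_i$.
\end{lemma}

\begin{proof}
The last statement follows from the second bound in (\ref{flow}) and Lemma~\ref{Ltree}. We prove (\ref{flow}) by induction on $j$, together with
\begin{equation}\label{qp}
q_j\equiv\|Q_j\|_{\kappa_j}\le3\lb L^7+j\lb^2L^{22},\qquad
p_j\equiv b_j^{-4}\|P_j\|_{\kappa_j,b_j}\le\lb^2L^{21}.
\end{equation}
These hold for $j=0$, because $X$ is an atom. Suppose that (\ref{qp}) and the second bound in (\ref{flow}) hold for some $j\le j_*$.

\emph{The non-scalar part.} For $\tau\ne0$, $s_j(\tau)$ is the sum of the increments $s_{i+1}-s_i$ with $i<j$, and $\kappa_j\le\kappa_i/4$. The Cauchy--Schwarz inequality gives
\[
\int_{\tau\neq0}|s_j|^{1/2}e^{\kappa_j|\tau|}\le\sum_{i<j}(\sigma E_i)^{1/2}(C/\kappa_i)^{1/2}\le CL\sqrt\sigma\le1 .
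\]
For $\kappa_j|\tau|\le10L$ we combine this with Lemma~\ref{Lcav}, rule (iii) and $|\Lambda_j|\le L^2NE_j$. For larger $|\tau|$ we write $R_j$ as a sum of increments and use $e^{(\kappa_j-\kappa_i)|\tau|}\le N^{-30}$. The result is
\[
\|R_j\|_{\kappa_j}\le C\lb L^4E_j\le C\lb b_j^2 .
\]
With (\ref{qp}), this proves the first bound in (\ref{flow}) at $j$.

\emph{The covariance.} A time shift by $\tau$, minus the identity, equals $\partial$ followed by an integration over an interval of length $|\tau|$. Therefore, as operators on functions of time,
\begin{equation}\label{zj}
s_j=m_j+z_j\partial,\qquad
\|z_j\|_{\kappa_j}\le C\int|\tau|\,|s_j(\tau)|e^{\kappa_j|\tau|}\le C\sigma L .
\end{equation}
Now assume $|m_j|\le c_0E_j$. We integrate out $\Lambda_j\setminus\Lambda_{j+1}$ with the covariance $g_\alpha=(\partial+\e_\alpha+s_j)^{-1}$. When $j=j_*$, we use $\eta$ for $\e_\alpha$.

In either case $E_j/4<|\e_\alpha|\le E_j$. The free covariance $g^0_\alpha=(\partial+\e_\alpha)^{-1}$ is
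\begin{equation}\label{g0}
g^0_\alpha(\tau)=\frac{(1-\theta\e_\alpha)^{\tau/\theta-1}}{1+(1-\theta\e_\alpha)^M},\qquad0<\tau\le\beta ,
\end{equation}
so $\|g^0\|_{\kappa_j}\le C/E_j$. Since $s_jg^0=m_jg^0+z_j(1-\e g^0)$, we have $\|s_jg^0\|_{\kappa_j}\le1/2$ if $c_0$ is small. The Neumann series then gives $\|g\|_{\kappa_j}\le C/E_j$.

It also gives $|\hat g_\alpha(\omega)|\le C/|\omega|$ at the $M$ Matsubara frequencies. Hence $\beta^{-1}\sum_\omega|\hat g_\alpha(\omega)|\le CL$. By Fourier expansion and (\ref{count}), $g$ has Gram constant $\gamma_j$.

\emph{The step.} The scalar term $s_j$ on $\Lambda_{j+1}$ is carried along unchanged. The rest of $\cV_{j+1}$ is the polynomial $W'$ of Lemma~\ref{Lstep} for $W=W_j$, restricted to $\Lambda_{j+1}$. That lemma applies with $b=18\gamma_j$, because $CE_j^{-1}\gamma_j^{-2}\lb L^8b_j^4\le C\lb L^{12}$ is small. It gives
\[
\|W'-\langle W_j\rangle_g\|_{\kappa_j,18\gamma_j}\le C\lb^2L^{20}b_j^4,\qquad
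\|\langle P_j\rangle_g\|_{\kappa_j,19\gamma_j}\le p_jb_j^4 .
\]
Now $b_{j+1}=10\gamma_j$ and $16(10/19)^6<1/2$. Comparing degrees, we find
\[
p_{j+1}\le\tfrac12p_j+C\lb^2L^{20},\qquad q_{j+1}\le q_j+Cp_j+C\lb^2L^{20},
\]
and $\|\Sigma_{j+1}-\Sigma_j\|_{\kappa_j}\le C\lb L^8b_j^2\le\sigma E_j$. This closes the induction. At $j=j_*+1$ there is no quadratic term, so the first bound in (\ref{flow}) follows from (\ref{qp}) alone.
\end{proof}

\section{The chemical potential}\label{sec:mu}

Call $(\lambda',\mu,\beta)$ \emph{admissible} if $|m_j|\le c_0E_j$ for all $j\le j_*$. We need a single $\mu$ that is admissible for all the temperatures in Theorem~\ref{T1}. This rests on the fact that the outer electrons are then frozen in one state.

Let $w_j$ be the largest eigenvalue of the Gibbs state of $H^{(j)}$. Call a parameter point \emph{pure} if $1-w_j$ is negligible for every $j\le j_*+1$.

\begin{lemma}\label{Lpure}
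If a path of admissible points starts at a pure point, then all its points are pure. Along the path, the ground state of each $H^{(j)}$ is simple and has constant particle number.
\end{lemma}

\begin{proof}
Fix an admissible point and $1\le j\le j_*+1$. Introduce a Grassmann source $\chi$ that is never integrated, and add $N^{-20}\int\bar\chi\chi\,H^{(j)}(\bar\psi,\psi)$ to $\cV_0$. Treat $\chi$ and $\bar\chi$ as two further types of leg, carrying a fixed orbital index.

Some $|J|$ is at least one. Applying links of rank one, we see that a tensor with four or six legs and a single unit entry has norm at most $N^4$. So the added term changes $q_0$ and $p_0$ by at most $CN^{-13}$. It does not change the $\Sigma_i$. The term $\bar\chi\chi$ generated by the integration is a constant for all later steps, and we omit it from $W_i$. The proof of Lemma~\ref{Lflow} therefore applies unchanged.

The coefficient of $\bar\chi\chi(\tau)\,\bar\chi\chi(0)$ in $Q_j$ is a constant times $N^{-40}$ times the connected correlation of two insertions of $H^{(j)}$. By (\ref{qp}) and Lemma~\ref{Ltree}, that correlation is at most $N^Ce^{-\kappa_j|\tau|}$. For $|\tau|$ close to $\beta/2$ this is negligible, since $\kappa_j\beta\ge cL^3$. But $H^{(j)}$ is conserved, so up to a negligible error the correlation is its thermal variance.

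Let this variance be at most $\varepsilon^4$, with $\varepsilon$ negligible. The eigenvalues farther than $\varepsilon$ from the mean energy have total Gibbs weight at most $\varepsilon^2$. The others have equal weights up to a factor $1+O(\beta\varepsilon)$. Hence either $w_j\ge1-\varepsilon^2$ or $w_j\le0.51$. The claim follows because $w_j$ is continuous in the parameters.
\end{proof}

\begin{lemma}\label{Lmu}
There is a $\mu$ such that $(\lambda,\mu+\nu,\beta)$ is admissible and pure for all $N/L\le\beta\le NL$ and $|\nu|\le L/N$. At these points
\begin{equation}\label{mnu}
|m_{j_*}+\nu|\le C\sigma L^2/N .
\end{equation}
The ground state of $H^{(j_*+1)}$ does not depend on $\beta$ or $\nu$. Its particle number is the number of levels below $-\eta$.
\end{lemma}

\begin{proof}
\emph{Tuning at $\beta_0=N/L$.} Put $t_j=m_j/(c_0E_j)$. If $|t_i|\le1$ for all $i\le j<j_*$, then Lemma~\ref{Lflow} gives $|t_{j+1}-4t_j|\le C\sigma$.

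Define $F(\lambda',\mu)$ on $[0,\lambda]\times[-4,4]$ as the sign of the first $t_j$ with $|t_j|>1$, and as $t_{j_*}$ if there is none. This function is continuous. Indeed, if $|t_j|$ is close to one at an index $j<j_*$, then $|t_{j+1}|>1$ with the same sign. Also $F=\mp1$ at $\mu=\pm4$, since $m_0=-\mu$.

Tile the rectangle by hexagons on which $F$ varies by less than $N^{-2}$. No chain of tiles that are free of zeros of $F$ can join the sides $\mu=\pm4$. By the Hex theorem~\cite{Gale}, there is then a path from $\lambda'=0$ to $\lambda'=\lambda$ on which $|F|<N^{-2}$. All its points are admissible.

At its start the electrons are free and $|\mu|<N^{-2}\eta$. Every level of every $H^{(j)}$ then has modulus at least $\eta/2$, so the starting point is pure. By Lemma~\ref{Lpure} the end point $(\lambda,\mu,\beta_0)$ is pure too, with the free particle numbers. There $|t_{j_*}|<N^{-2}$, and the recursion run backwards gives $|t_j|\le1/4$ for all $j\le j_*$.

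\emph{Changing $\beta$ and $\nu$.} Move along the segment from $(\beta_0,0)$ to $(\beta,\nu)$. As long as the points are admissible they are pure. The ground state of each $H^{(j)}$ then stays the same vector, because only a multiple of the particle number is being added.

Consider Eq.~(\ref{Sigma}) for $0<\tau<\beta/2$. By H\"older's inequality, the excited states in $\rho^{1-\tau/\beta}$ contribute at most $\|\xi_\alpha\|^2(1-w_j)^{1/2}$ to a diagonal entry. This is negligible. Negative $\tau$ is treated in the same way, using antiperiodicity. So for $0<|\tau|<\beta/2$, up to a negligible error,
\[
s_j(\tau)=e^{\nu\tau}s^\circ_j(\tau),
\]
where $s_j^\circ$ is the ground-state correlation function at $\nu=0$.

Purity at $\beta_0$ means that $e^{-\beta_0\Gamma}$ is negligible, where $\Gamma$ is the gap of $H^{(j)}$. Since $|\nu|\beta_0\le1$, the times $|\tau|\ge\beta_0/2$ contribute negligibly to $m_j$. Hence, up to a negligible error,
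\[
m_j(\beta,\mu+\nu)=m_j(\beta_0,\mu)-\nu+\int(e^{\nu\tau}-1)s_j(\tau),
\]
with the last integral taken at $(\beta_0,\mu)$. By Eq.~(\ref{zj}) that integral is at most $C|\nu|\sigma L$.

It follows that $|t_j|\le1/2$ for all $j$. The admissible set is closed and the $t_j$ are continuous, so the whole segment is admissible. The case $j=j_*$ of the last formula gives (\ref{mnu}).
\end{proof}

\section{Levels near the Fermi energy}\label{sec:win}

\begin{proof}[Proof of Theorem~\ref{T1}]
Work at the point $(\lambda,\mu+\nu,\beta)$ of Lemma~\ref{Lmu}. It remains to integrate over the window, where there is no gap. With $z=z_{j_*}$,
\[
\partial+\e_\alpha+s_{j_*}=(1+z)(\partial+\e_\alpha-\nu)+\big[m_{j_*}+\nu-(\e_\alpha-\nu)z\big].
\]
Take the inverse of the first term as the covariance $g$. By Eqs.~(\ref{zj}) and (\ref{g0}), $\sup|g|\le C$ and $\|g\|_0\le C\beta$. As before, $g$ has Gram constant $\gamma_{j_*}$.

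Add the term in square brackets to $W_{j_*}$, and call the sum $W$. The bracket has norm at most $C\sigma L\eta$, so
\[
\|W\|_{0,b_{j_*}}\le C\lb L^{10}b_{j_*}^4 .
\]
Since $\beta\gamma_{j_*}^{-2}\|W\|_{0,b_{j_*}}\le C\lb L^{19}$ is small, Lemma~\ref{Lstep} applies to $tg$ for all $0\le t\le1$. Write $\langle e^{-W}\rangle_{tg}=I_te^{-W'_t}$. The quadratic kernel $S_t$ of $W'_t$ obeys
\[
\|S_t\|_0\le C\lb L^{10}b_{j_*}^2\le C\lb L^{18}/N .
\]
The heat equation for Gaussian convolution gives $\partial_t\log I_t=\Tr(gS_t)$, with the trace over window orbitals and times. By the bound on diagonal entries in Lemma~\ref{Ltree},
\[
|\log I_1|\le CK\beta\sup_t\|S_t\|_0\le C\lb L^{25}.
\]
Therefore
\begin{equation}\label{Zfact}
\Tr e^{-\beta[H-(\mu+\nu)\hat N]}=Z_{j_*}\det(1+z)^K\prod_{\alpha\in\Lambda_{j_*}}\big(1+e^{-\beta(\e_\alpha-\nu)}\big)\;e^{O(\lb L^{25})}.
\end{equation}

The same calculation applies to $H^{(j_*+1)}$. It gives Eq.~(\ref{Zfact}) with $\eta$ in place of each window level, and with the same $Z_{j_*}$ and $z$. These two factors cancel in the ratio of the two partition functions. That ratio thus equals its value for free electrons at chemical potential $\nu$, up to a factor $e^{O(\lb L^{25})}$.

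By Lemma~\ref{Lmu}, the partition function of $H^{(j_*+1)}$ is dominated by one state, up to a negligible relative error. So is that of its free counterpart, and the two states have the same particle number. The ratio of these two partition functions is therefore $e^{-\beta E_*}$ up to a negligible relative error, with $E_*$ independent of $\beta$ and $\nu$. This proves (\ref{Z}).

For (\ref{G}), set $\nu=0$. The two-point function in the window is $g-gS_1g$. Its diagonal entries differ from (\ref{g0}) by at most $C\|z\|_0+C\beta\|S_1\|_0\le C\lb L^{19}$. Passing from the time lattice to all $\tau\in[0,\beta]$ costs a negligible amount.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Put $x_\alpha=\e_\alpha/\Delta$. We use three known facts about the Gaussian ensembles~\cite{Mehta,BMP}. The points $x_\alpha$ converge in law to the Wigner--Dyson process, which almost surely has no point at zero. The mean number of points with $|x_\alpha|\le R$ is at most $CR$. And, with probability tending to one, $|\e_\alpha|\le4$ and $n(L^4/N)\ge L^2$. In this proof constants may depend on $E_F$.

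Markov's inequality on dyadic scales shows that all of (\ref{count}) holds with probability tending to one. It also shows that $\sum_{|x_\alpha|>R}e^{-u|x_\alpha|}$ is small in probability for large $R$, uniformly in $N$, for each $u>0$.

Pass to subsequences and use Skorokhod's representation. It then suffices to treat a deterministic sequence for which Theorem~\ref{T1} holds, the $x_\alpha$ converge to a configuration that avoids zero, and $\sum e^{-u|x_\alpha|}$ converges to its finite limiting value for every $u>0$.

(a) Consider the counting measure of the joint spectrum of
\[
\big([\cH-E^0_1(n_0)]/\Delta,\ \hat N-n_0\big),
\]
and the corresponding measure for $H_0$. The Laplace transform of the free measure is $\prod_\alpha(1+e^{-u|x_\alpha|+v\,\mathrm{sgn}\,x_\alpha})$. It converges for all $u>0$ and real $v$. By (\ref{Z}), the interacting transform has the same limit.

By the continuity theorem for Laplace transforms, the two measures converge vaguely to the same locally finite measure. No eigenvalue escapes to $-\infty$, since the transforms stay bounded. The measures are integer-valued, so the eigenvalues converge one by one in each particle-number sector. The lowest point of the limit is simple and has $\hat N=n_0$. This proves (a) and the first statement of (b).

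(b) Take $\beta=1/\Delta$, and let $w_\Phi$ be the Gibbs weights of $\cH$. Fix $\alpha$ with $x_\alpha$ bounded, and let $G(\tau)$ be the interacting correlation function in (\ref{G}). Then
\[
G(0)-2e^{x_\alpha/2}G(\beta/2)+e^{x_\alpha}G(\beta)
=\sum_{\Phi,\Phi'}|\langle\Phi',c^\dagger_\alpha\Phi\rangle|^2\big(w_\Phi^{1/2}-e^{x_\alpha/2}w_{\Phi'}^{1/2}\big)^2 .
\]
The left-hand side vanishes for free electrons, so by (\ref{G}) it tends to zero. By (a), states with bounded $y$ have weights bounded away from zero. Hence, on such states and up to errors of vanishing norm, $c^\dagger_\alpha$ raises $y$ by $x_\alpha+o(1)$, and $c_\alpha$ lowers it by the same amount.

In particular, $c_\alpha\Psi\to0$ if $x_\alpha>0$, and $c^\dagger_\alpha\Psi\to0$ if $x_\alpha<0$. For a fixed finite set $S$ of levels near zero, let $\Psi_S$ be obtained from $\Psi$ by applying $c^\dagger_\alpha$ for the positive levels in $S$ and $c_\alpha$ for the negative ones. By the anticommutation relations these vectors are asymptotically orthonormal. Each $\Psi_S$ is asymptotically an eigenvector with $y=\sum_{\alpha\in S}|x_\alpha|$. By the counting in (a), they asymptotically span every spectral subspace with bounded $y$.

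The map $\Phi\mapsto(\langle\Phi,c^\dagger_\alpha\Psi\rangle)_\alpha$ is a contraction into $\ell^2$, because $\|c^\dagger(u)\|=\|u\|$ for $c^\dagger(u)=\sum u_\alpha c^\dagger_\alpha$. We evaluate it on the $\Psi_S$.

If $S$ is a single positive level, one entry of the image tends to one. So the norm of the image tends to one.

If $S$ contains a negative level $\alpha$, anticommute $c^\dagger_\alpha$ to the right in $\langle\Psi_S,c^\dagger(u)\Psi\rangle$. This shows that the image tends to zero, uniformly over unit vectors $u$.

In all other cases the image vanishes by conservation of particle number.

So the first part of Eq.~(\ref{DOS}) asymptotically has one unit atom at each positive $x_\alpha$ and no other weight. The second part is treated in the same way and gives the negative $x_\alpha$.
\end{proof}

\section{Conclusions}\label{sec:con}

We have shown that the Wigner--Dyson correlations of a disordered grain persist in the tunnelling spectrum of interacting electrons, at separations of the order of $\Delta$. The result holds for Gaussian random interactions with $\lambda\le(\log N)^{-30}$. It gives the oscillations of Eq.~(\ref{R2}) at all $\omega$, and it identifies every low-lying many-body level. The single-particle spectrum enters Theorem~\ref{T1} only through the count (\ref{count}).

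The exponent $30$ has not been optimized, but our proof cannot reach fixed $\lambda$. Logarithms are lost in Lemma~\ref{Ltree}, in the Gram constant, and in the sum over scales, where the quartic term is treated as marginal. At small fixed $\lambda$ we expect a Fermi liquid with a renormalized level spacing, a finite charging term and a quasiparticle weight below one. A proof would have to separate the marginal charging term from the rest of the quartic kernel and show that the rest decays.

The independence of the matrix elements is essential in Lemmas~\ref{Ltree} and~\ref{Lcav}. A contact interaction, whose matrix elements are built from the eigenvectors of $h$, is therefore not covered.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Norm of a cubic operator}

Let $T=\sum_It_IO_I$, with $O_I=c^\dagger_{\alpha_1}c_{\alpha_2}c_{\alpha_3}$ on at most $N$ orbitals. We show that
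\begin{equation}\label{cubic}
\|T\|^2\le9N\sum_I|t_I|^2 .
\end{equation}
Bounding an odd operator by its anticommutator is a familiar device; see, for example, Ref.~\onlinecite{HO}.

We have $T^\dagger T\le\{T,T^\dagger\}$. By the graded Leibniz rule, the anticommutator is a sum of at most nine terms. In each of them one leg of $t$ is contracted with one leg of $\bar t$, and the four remaining fermion operators stand in some order.

Fix the contracted index $\alpha$. The coefficient is then a product of two $N\times N$ matrices $t_\alpha$ and $\bar t'_\alpha$, which are slices of $t$ and $\bar t$. Take their singular value decompositions. The operator becomes a combination of products of four fermion operators of norm one. Its norm is therefore at most the product of the two trace norms, and this is at most $N\|t_\alpha\|_{\rm HS}\|t'_\alpha\|_{\rm HS}$. Summing over $\alpha$ with the Cauchy--Schwarz inequality gives (\ref{cubic}).

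\end{document}
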